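# A Single Index Threshold for Optimal Radio Access Technology Selection in an LTE-WiFi Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Markovian LTE-WiFi model of Roy, Chaporkar and Karandikar, in which a controller admits voice users and places data users so as to maximize throughput, possibly subject to a bound on voice blocking. Under their single-crossing assumption on the WiFi throughput, we prove that voice admission is governed by one explicit threshold. A voice user is admitted when an index of the current state exceeds this threshold. The light-load WiFi rates determine the threshold and do not affect the index, so the optimal admission sets are nested in these rates. The result holds for all traffic parameters and every feasible blocking constraint, with randomization in at most one state. For a fixed Lagrange multiplier, a greedy algorithm computes the index exactly, with one policy evaluation per state. We also show that the thresholds on the number of voice users asserted in the original paper need not exist, even for a concave WiFi throughput. A threshold on the number of data users does exist if the WiFi throughput is concave and non-decreasing at high load and the voice reward is below an explicit bound.

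**Index Terms:** User association, LTE-WiFi offloading, constrained MDP, threshold policy, indexability.

## I. Introduction

In a heterogeneous network, a user can be served by several Radio Access Technologies (RATs). When a Long Term Evolution (LTE) cell contains a WiFi access point, data users can be moved to WiFi to free LTE resources. The benefit is limited, since contention makes the total WiFi throughput saturate or fall as users are added [2]. Voice users carry little traffic but compete with data users for LTE resources. A controller therefore has to trade throughput against voice blocking.

Roy, Chaporkar and Karandikar [1] formulate this problem as a Markov Decision Process (MDP) and as a Constrained MDP (CMDP). Their main result is a threshold description of the optimal policy. Data users are placed in WiFi up to a level $k_{th}$ [1, Lemmas 1–4]. Voice users are blocked beyond a family of thresholds on the LTE occupancy [1, Lemmas 5 and 6], which are computed by value iteration.

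In this paper, we show that the second part of this description fails under the assumption made in [1]. Under the same assumption, we prove a single-threshold description that holds for all traffic parameters.

### A. Related Work

The threshold form of the optimal policy is the basis of the online algorithm in [3]. Thresholds for a different two-tier network are derived in [4].

The closest queueing model is the two-class loss system with unequal service rates, in which both classes may be blocked. Submodularity of the value function gives a threshold for each class in terms of the occupancy of the other class [5], [6]. Monotonicity of these thresholds is established in [6] only under restrictive conditions. Preferred classes and dependence on the parameters are studied in [6], [7]. These arguments use linear or concave rewards. The reward in [1] need not be concave, and a data user cannot be blocked while there is room.

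Index policies obtained by varying a subsidy originate with Whittle [8]. Niño-Mora [9] computes such indices by an adaptive greedy algorithm when a marginal work measure is positive, and applies this to birth-death admission control. Zadorojniy, Even and Shwartz [10], and Even and Zadorojniy [11], solve one-dimensional controlled queues by following a monotone parametric path. Our greedy step is taken from this line of work. The new ingredient is a perturbation whose marginal effect is positive under every policy in the two-dimensional system.

### B. Our Contribution

All results are for the model of [1], under its single-crossing assumption (Assumption 1 below).

1. We prove that optimal voice admission compares an index with one explicit threshold (Theorem 1). No concavity and no relation between the rates is required. The proof rests on an identity at the states in which the network is full (Lemma 4).
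2. We prove that the positive part of the index is monotone in the number of data users and in the Lagrange multiplier (Theorem 2). This needs a WiFi throughput that is concave and non-decreasing from $k_{th}$ onwards, and a bound on the voice reward. The proof adapts the method of [5]–[7].
3. We obtain algorithms that terminate with exact solutions of the MDP and the CMDP (Proposition 1).
4. We show that any set of voice occupancies can be the set at which voice users are admitted. Moreover, [1, Lemmas 5 and 6] fail even for a concave WiFi throughput (Theorem 3).

We do not settle whether a threshold on the number of voice users exists under the additional hypotheses of Theorem 2.

Section II describes the model and Section III formulates the problems. Section IV gives the structure of the optimal policy, and Section V the algorithms. Section VI presents the counterexamples and Section VII concludes. Proofs are in the appendices.

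## II. System Model

Voice and data users arrive in independent Poisson streams of rates $\lambda_v,\lambda_d>0$. Their service times are independent and exponential with rates $\mu_v,\mu_d>0$. The system starts empty. We write $\rho=\lambda_d/\mu_d$ and $\pi_n=\rho^n/n!$.

### A. State Space

The state $(i,j,k)$ lists the numbers of LTE voice users, LTE data users and WiFi data users. It is a triple of non-negative integers with $i+j\le C$ and $k\le W$, where $C,W\ge1$. Let $N=C+W$.

### B. Action Space and State Transitions

At each event the controller chooses one of the following successors, provided that it is a valid state. These are the actions $A_1,\dots,A_5$ of [1].

| Event | Possible next states |
|---|---|
| Voice arrival | $(i+1,j,k)$, $(i+1,j-1,k+1)$, or blocking |
| Data arrival | $(i,j+1,k)$, $(i,j,k+1)$ |
| Voice departure | $(i-1,j,k)$, $(i-1,j+1,k-1)$ |
| Data departure | $(i,j-1,k)$, $(i,j,k-1)$ |

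As in [1], a voice user is never blocked in the empty system. A data user is blocked only when both RATs are full.

### C. Rewards and Costs

Voice and data users in LTE receive bit rates $R_V>0$ and $R_D>0$. Let $G(k)\ge0$ be the total throughput of $k$ WiFi users, with $G(0)=0$, and put $\tilde R(k)=G(k+1)-G(k)$. The throughput in state $(i,j,k)$ is $iR_V+jR_D+G(k)$. The cost is the fraction of voice arrivals that are blocked.

**Assumption 1** ([1]). There is $k_{th}\in\{0,\dots,W\}$ such that $\tilde R(k)>R_D$ for $k<k_{th}$, and $\tilde R(k)\le R_D$ for $k_{th}\le k<W$.

We call $\tilde R(0),\dots,\tilde R(k_{th}-1)$ the *light-load rates*.

## III. Problem Formulation and Solution Methodology

### A. Problem Formulation

A policy $M$ may be randomized and may depend on the past. Let $J^M$ be its long-run expected throughput, taken as a lower limit. Let $B^M$ be its voice blocking probability, taken as an upper limit. The two problems are

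$$\text{maximize } J^M, \tag{1}$$

$$\text{maximize } J^M \text{ subject to } B^M\le B_{\max}. \tag{2}$$

The Lagrangian with multiplier $\beta\ge0$ is $J^M-\beta B^M$.

### B. Admission Rules

Let $n=j+k$, $x=(i,n)$, $e_1=(1,0)$ and $e_2=(0,1)$. The pair $x$ lies in
$$\mathcal X=\{(i,n)\in\mathbb Z_{\ge0}^2: i\le C,\ i+n\le N\}.$$
We call $x$ *full* if $i+n=N$. A data arrival is admitted exactly when $x$ is not full. A voice arrival can be admitted exactly when $i+j<C$, or $j>0$ and $k<W$. Equivalently, $x$ lies in
$$\mathcal Y=\{x\in\mathcal X: i<C,\ i+n<N\}.$$
Thus the evolution of $x$ is controlled only through the voice admission decisions. A choice arises on $\mathcal D=\mathcal Y\setminus\{0\}$, which has $m=CW+C(C+1)/2-1$ elements.

A *rule* is a map $a:\mathcal X\to[0,1]$ of admission probabilities, with $a(0)=1$ and $a=0$ outside $\mathcal Y$. Write $D_sV(x)=V(x+e_s)-V(x)$ for $s=1,2$. The generator of $x$ under $a$ is
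$$Q_aV(x)=\lambda_va(x)D_1V(x)+\lambda_d1_{\{i+n<N\}}D_2V(x)-i\mu_vD_1V(x-e_1)-n\mu_dD_2V(x-e_2).$$
Terms with a zero coefficient are omitted throughout. The empty state is reachable from every state, so there is a unique stationary law $\nu_a$, and $\nu_a(0)>0$.

### C. Optimality Conditions

For a reward function $\phi$ on $\mathcal X$, the Poisson equation
$$\phi+Q_aV=\nu_a(\phi) \tag{3}$$
determines $V$ up to a constant. Define the *advantage* $p_a[\phi]=D_1V$ on $\mathcal Y$. It is linear in $\phi$.

We call $a$ *conserving* for $\phi$ if, on $\mathcal D$, it admits where $p_a[\phi]>0$ and blocks where $p_a[\phi]<0$. The next lemma collects standard facts.

**Lemma 1.** Let $a$ be conserving for $\phi$.

(i) Every rule $a'$ satisfies
$$\nu_a(\phi)-\nu_{a'}(\phi)=\lambda_v\sum_{x\in\mathcal D}\nu_{a'}(x)\,(a(x)-a'(x))\,p_a[\phi](x),$$
and each summand is non-negative.

(ii) All conserving rules have the same advantage, denoted by $p[\phi]$. Every rule that agrees with $a$ wherever $p[\phi]\ne0$ is conserving.

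(iii) Under any policy, the long-run expected average of $\phi$ is at most $\nu_a(\phi)$.

*Proof.* See Appendix A. ∎

## IV. Structure of the Optimal Policy

### A. Optimal Policy for Data Users

Define
$$k^*(i,n)=\max\{\min(n,k_{th}),\ i+n-C\},\qquad F(i,n)=iR_V+(n-k^*)R_D+G(k^*).$$
The following lemma is the placement rule of [1], in pathwise form.

**Lemma 2.** The throughput in $(i,j,k)$ is at most $F(i,j+k)$, with equality if $k=k^*(i,j+k)$. Whatever admission decisions are taken, the controller can maintain $k=k^*$ at all times.

*Proof.* See Appendix A. ∎

With this placement, a rule $a$ has throughput $J(a)=\nu_a(F)$. Admitted voice users depart at mean rate $\mu_v\nu_a(i)$, so $B(a)=1-\mu_v\nu_a(i)/\lambda_v$. Hence
$$J(a)-\beta B(a)=\nu_a(F_\beta)-\beta,\qquad F_\beta=F+\beta\mu_vi/\lambda_v .$$

We now separate out the light-load rates. Put $\kappa(\ell)=0$ for $\ell<C+k_{th}$, and $\kappa(\ell)=R_D-\tilde R(\ell-C)$ for $C+k_{th}\le\ell<N$. Define
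$$r_\beta=R_V+\frac{\beta\mu_v}{\lambda_v},\qquad \Phi_\beta(i,n)=r_\beta i+R_Dn-\sum_{\ell<i+n}\kappa(\ell),\qquad Z(i,n)=1_{\{n=0\}},$$
and
$$\Theta=\sum_{k<k_{th}}\bigl(\tilde R(k)-R_D\bigr)\sum_{n=0}^{k}\frac{\rho^n}{n!}\ \ge 0. \tag{4}$$

**Lemma 3.** For every rule $a$, we have $p_a[F_\beta]=p_a[\Phi_\beta-\Theta Z]$.

*Proof.* See Appendix A. ∎

In other words, the light-load rates act on admission exactly like a charge of $\Theta$ per unit of time during which no data user is present.

### B. Optimal Policy for Voice Users

The following lemma is the key step.

**Lemma 4.** For every rule $a$ and every $x\in\mathcal Y$, we have $p_a[Z](x)>0$.

*Proof.* See Appendix B. ∎

Thus an extra voice user always increases the expected time spent without data users. This holds even if the rule is not monotone, in which case the extra user may change later admissions in either direction.

**Lemma 5.** Fix $\beta$. For every real $t$, there is a deterministic conserving rule for $\Phi_\beta-tZ$. For each $x\in\mathcal D$, the function $t\mapsto p[\Phi_\beta-tZ](x)$ is continuous, is strictly decreasing, and has a zero.

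*Proof.* See Appendix C. ∎

We call this zero the *index* $I_\beta(x)$. Since $\Phi_\beta$ does not involve the light-load rates, neither does $I_\beta$.

**Theorem 1.** Let Assumption 1 hold, with arbitrary positive arrival and service rates.

(i) For $\beta\ge0$, a rule maximizes $J-\beta B$ if and only if, at its recurrent states in $\mathcal D$, it admits when $I_\beta(x)>\Theta$ and blocks when $I_\beta(x)<\Theta$. With the placement $k^*$, such a rule is optimal among all policies. The case $\beta=0$ solves (1).

(ii) If (2) is feasible, then for some $\beta^*\ge0$ it is solved by a rule that admits on $\{I_{\beta^*}>\Theta\}$ and blocks on $\{I_{\beta^*}<\Theta\}$. This rule randomizes in at most one state.

(iii) Fix $\beta$, $k_{th}$ and all parameters other than the light-load rates. As these rates vary, the optimal admission sets $\{I_\beta>\Theta\}$ form a single chain of at most $m+1$ sets. Increasing any light-load rate can only remove states.

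*Proof.* See Appendix C. ∎

Any one deterministic rule is a threshold rule for some function of the state. The content of Theorem 1 is that the same function serves for every $\Theta$, and that $\Theta$ is explicit.

For example, if $k_{th}=1$, then $\Theta=G(1)-R_D$. A voice user is admitted when the index exceeds the gain that a lone data user obtains from WiFi. Raising $G(1),\dots,G(W)$ by a common amount raises the threshold by that amount and leaves the index unchanged.

**Remark 1.** The proofs of Lemmas 4 and 5 use no property of $\Phi_\beta$. The index therefore exists for every reward function on $\mathcal X$.

### C. Thresholds on the Number of Data Users

Under further conditions, the admission region is bounded by a switching curve.

**Theorem 2.** In addition to Assumption 1, suppose that $\tilde R(k)$ is non-negative and non-increasing for $k_{th}\le k<W$. Restrict $\beta\ge0$ to the range
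$$r_\beta\le R_D\min\{1,\mu_v/\mu_d\}. \tag{5}$$
Then $\max\{I_\beta(i,n),0\}$ is non-increasing in $n$ and non-decreasing in $\beta$ on $\mathcal D$. Consequently, there is a rule maximizing $J-\beta B$ that admits in $(i,n)\in\mathcal Y$ exactly when $n<\tau_\beta(i)$. The thresholds $\tau_\beta(i)$ are non-decreasing in $\beta$ and non-increasing in each light-load rate.

*Proof.* See Appendix D. ∎

Here $G$ need not be concave below $k_{th}$. A single threshold $\tau_\beta(i)$ covers both the states in which LTE is full and those in which it is not.

## V. Proposed Network-Initiated Association Algorithm

The proof of Lemma 5 is constructive and gives the following algorithm.

**Algorithm 1: Index computation for a multiplier $\beta$.**

1. Let $a$ be the rule that admits only in the empty system.
2. For $l=1,\dots,m$:
   - Compute $u=p_a[\Phi_\beta]$ and $w=p_a[Z]$ from (3).
   - Among the states of $\mathcal D$ blocked by $a$, choose a state $x_l$ maximizing $u/w$.
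   - Set $I_\beta(x_l)=u(x_l)/w(x_l)$ and $a(x_l)=1$.
3. Output the rule that admits on $\{0\}\cup\{I_\beta>\Theta\}$, with the placement $k^*$.

No admission decision is ever reversed. For the CMDP, we combine this algorithm with Megiddo's parametric search [13].

**Proposition 1.** Under Assumption 1, Algorithm 1 computes $I_\beta$ exactly in $O(m^2C^2)$ arithmetic operations and comparisons. If (2) is feasible, the rule of Theorem 1(ii) can be computed exactly in $O(m^3C^2\log m)$ such operations.

*Proof.* See Appendix E. ∎

These procedures replace the value iteration and the gradient iteration on $\beta$ used in [1].

## VI. Counterexamples to Occupancy Thresholds

According to [1, Lemma 5], if $i+j<C$ and blocking is optimal in $(i,j,k)$, then it is optimal in $(i+1,j,k)$. According to [1, Lemma 6], if $i+j=C$ and blocking is optimal in $(i,j,k)$, then it is optimal in $(i+1,j-1,k)$.

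**Theorem 3.**

(i) Let $C\ge2$ and $\mathcal J\subseteq\{0,\dots,C-1\}$. There is an instance satisfying Assumption 1, with $k_{th}=1$ and $\mu_v<\mu_d$, such that on $\mathcal D$
$$I_0(i,n)>\Theta\ \text{ for } i\in\mathcal J,\qquad I_0(i,n)<\Theta\ \text{ for } i\notin\mathcal J .$$

(ii) For $C=2$ and $\mathcal J=\{1\}$, there is such an instance with $W=3$ and the concave throughput $(G(0),\dots,G(3))=(0,4,3,2)$.

*Proof.* See Appendix F. ∎

Suppose that $0\notin\mathcal J$ and $1\in\mathcal J$. All states with $i\le1$ are recurrent under every rule, because the empty system admits voice users. By Theorem 1(i), every optimal rule blocks in $(i,j,k)=(0,0,1)$ and admits in $(1,0,1)$. It also blocks in $(0,C,1)$ and admits in $(1,C-1,1)$. Both lemmas therefore fail, and they fail at recurrent states.

The concavity induction in [1, Appendix C] treats the data arrival term as if a data user could always be admitted. Part (ii) shows that the full states cannot be neglected.

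**Remark 2.** The monotonicity of $\tilde R$ cannot be dropped from Theorem 2. Take $C=1$, $W=4$, $\beta=0$, $R_D=1$, $R_V=1/2$ and $\tilde R=(2,0,3/4,0)$. As $\mu_v\to\infty$, equation (7) below gives $\mu_vp_a[F](0,n)\to R_V-\kappa(n)$ for $n\le3$ and every $a$. For large $\mu_v$, it is thus strictly optimal to block at $n=2$ and to admit at $n=3$.

## VII. Conclusion

Under the assumption of [1], optimal voice admission need not be monotone in the number of voice users. It is, however, always described by one threshold on an index that can be computed greedily, and this covers every feasible blocking constraint. Under the hypotheses of Theorem 2, the index also yields nested thresholds on the number of data users. Whether those hypotheses force a threshold on the number of voice users is left open.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $V$ solve (3) for $a$. Averaging (3) under $\nu_{a'}$ and using $\nu_{a'}(Q_{a'}V)=0$ gives the identity in (i). The summands are non-negative because $a$ is conserving. For the same reason,
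$$\phi+Q_{a'}V\le\nu_a(\phi)\quad\text{for every rule } a'.$$
Dynkin's formula now gives (iii).

Suppose that $a'$ is also conserving, with solution $V'$. By (i), the two rules have the same average reward, so $Q_{a'}(V-V')\le0$. The set on which $V-V'$ is minimal is then closed under the transitions of $a'$, and so it contains $0$. By symmetry, $V-V'$ is also maximal at $0$. Hence $V-V'$ is constant.

Finally, changing $a$ at states where $D_1V=0$ leaves (3) unchanged. This proves (ii). ∎

*Proof of Lemma 2.* Given $(i,n)$, the feasible values of $k$ satisfy
$$\max(0,i+n-C)\le k\le\min(n,W).$$
By Assumption 1, $G(k)-kR_D$ increases up to $k_{th}$ and is non-increasing afterwards. It is therefore maximized at the feasible point nearest to $k_{th}$, which is $k^*$.

When $i$ or $n$ increases by one, $k^*$ increases by zero or one. When $i$ or $n$ decreases by one, $k^*$ decreases by zero or one. For each event, the table in Section II offers both possibilities whenever the resulting state is valid. ∎

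*Proof of Lemma 3.* Put
$$\psi(n)=\Theta1_{\{n=0\}}-\sum_{k<k_{th}}(\tilde R(k)-R_D)1_{\{n\le k\}}.$$
Substituting $k^*$ into $F$, separately for $i+n-C>k_{th}$ and $i+n-C\le k_{th}$, gives
$$F_\beta=\Phi_\beta-\Theta Z+\psi+G(k_{th})-k_{th}R_D .$$
The function $\psi$ vanishes for $n\ge k_{th}$, and $\sum_n\pi_n\psi(n)=0$ by (4).

Define $\chi$ by $\chi(0)=0$ and
$$\lambda_d\pi_n(\chi(n+1)-\chi(n))=\sum_{l\le n}\pi_l\psi(l).$$
Its increments vanish for $n\ge k_{th}-1$, whereas full states have $n\ge W\ge k_{th}$. Since $n\mu_d\pi_n=\lambda_d\pi_{n-1}$, it follows that $Q_a\chi=\psi$ for every $a$. As $\chi$ does not depend on $i$, we obtain $p_a[\psi]=0$. ∎

## Appendix B: Proof of Lemma 4

We first derive a closed linear system for the advantage. Let $V$ solve (3) for an arbitrary $\phi$, and write $g=\nu_a(\phi)$, $p=D_1V$ and $q=D_2V$. Set $ap=0$ outside $\mathcal Y$.

Fix $(i,n)\in\mathcal Y$ and put $c=N-i$, so that $0\le n\le c-1$. Let
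$$\mathcal L_iv(n)=\lambda_d1_{\{n<c-1\}}(v(n+1)-v(n))+n\mu_d(v(n-1)-v(n)).$$
This is the Erlang generator on $\{0,\dots,c-1\}$. Its stationary law is proportional to $\pi_n$.

Subtracting (3) at $(i,n)$ from (3) at $(i+1,n)$ gives
$$\begin{aligned}0={}&D_1\phi(i,n)+\lambda_v\bigl[(ap)(i+1,n)-(ap)(i,n)\bigr]-(i+1)\mu_vp(i,n)+i\mu_vp(i-1,n)\\&+\mathcal L_ip(i,\cdot)(n)-1_{\{n=c-1\}}\lambda_dq(i,c-1).\end{aligned}$$
Only the last term involves $q$. No arrival is admitted at the full state $(i,c)$, so (3) at that state reads
$$c\mu_dq(i,c-1)=\phi(i,c)-g-i\mu_vp(i-1,c). \tag{6}$$
Eliminating $q$ yields
$$M_ap=h,\qquad h(i,n)=D_1\phi(i,n)+1_{\{n=c-1\}}\frac\rho c\bigl(g-\phi(i,c)\bigr), \tag{7}$$
where
$$\begin{aligned}(M_ap)(i,n)={}&\bigl[(i+1)\mu_v+\lambda_va(i,n)\bigr]p(i,n)-\lambda_v(ap)(i+1,n)-\mathcal L_ip(i,\cdot)(n)\\&-i\mu_vp(i-1,n)-1_{\{n=c-1\}}\frac\rho c\,i\mu_vp(i-1,c).\end{aligned}$$
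All off-diagonal entries of $M_a$ are non-positive.

We next compute the weighted column sums of $M_a$. For an arbitrary function $p$ on $\mathcal Y$, multiply $(M_ap)(i,n)$ by $\pi_n$ and sum over $\mathcal Y$.

- The terms in $\mathcal L_i$ sum to zero for each $i$.
- The terms in $\lambda_v$ telescope in $i$, leaving $\lambda_v\sum_n\pi_n(ap)(0,n)$.
- Since $\pi_{c-1}\rho/c=\pi_c$, the last two terms at level $i\ge1$ sum to $-i\mu_v\sum_{n\le c}\pi_np(i-1,n)$. This cancels the diagonal term in $\mu_v$ at level $i-1$.

Therefore
$$\sum_{\mathcal Y}\pi_n(M_ap)(i,n)=\sum_{\mathcal Y}\pi_n\bigl[\lambda_va(i,n)1_{\{i=0\}}+C\mu_v1_{\{i=C-1\}}\bigr]p(i,n). \tag{8}$$

Write $\pi(x)=\pi_n$ for $x=(i,n)$, and define
$$K(x,y)=-\pi(y)M_a(y,x)/\pi(x).$$
The off-diagonal entries of $K$ are non-negative, and its row sums are non-positive by (8). Thus $K$ generates a killed Markov chain on $\mathcal Y$.

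From every state with $i<C-1$, this chain can jump to a state with first coordinate $i+1$. It is killed at a positive rate when $i=C-1$. Hence $-K$ is invertible, and $(-K)^{-1}(y,x)$ is the expected time spent at $x$ starting from $y$. It follows that
$$M_a^{-1}(x,y)=\frac{\pi(y)}{\pi(x)}(-K)^{-1}(y,x)\ge0 .$$
The inequality is strict when $x$ and $y$ have the same first coordinate, because $\mathcal L_i$ is irreducible.

Now take $\phi=Z$. Then $D_1\phi=0$, $\phi(i,c)=0$ and $g\ge\nu_a(0)>0$. Thus $h\ge0$, and $h(i,N-i-1)>0$ for every $i<C$. Consequently $p_a[Z]=M_a^{-1}h>0$. ∎

## Appendix C: Proofs of Lemma 5 and Theorem 1

*Proof of Lemma 5.* Let $a_l$ be the rule after $l$ iterations of Algorithm 1. Put $u_l=p_{a_l}[\Phi_\beta]$ and $w_l=p_{a_l}[Z]$. By Lemma 4, $w_l>0$. Let
$$t_l=u_{l-1}(x_l)/w_{l-1}(x_l)\quad(1\le l\le m),\qquad t_0=+\infty,\qquad t_{m+1}=-\infty.$$
We claim that $t_{l+1}\le t_l$, and that $a_l$ is conserving for $\Phi_\beta-tZ$ for all real $t\in[t_{l+1},t_l]$. Its advantage for this reward is $u_l-tw_l$.

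For $l=0$, the claim follows from the definition of $t_1$. Suppose that it holds for $l-1$. At $t=t_l$, the advantage of $a_{l-1}$ vanishes at $x_l$. By Lemma 1(ii), $a_l$ is also conserving at $t_l$.

In particular, $u_l-t_lw_l\le0$ on the blocked states, so $t_{l+1}\le t_l$. As $t$ decreases from $t_l$, all advantages increase. They therefore remain non-negative on the admitted states of $\mathcal D$. On the blocked states, they remain non-positive down to $t_{l+1}$, by the choice of $x_{l+1}$. This proves the claim.

Hence $p[\Phi_\beta-tZ]=u_l-tw_l$ on $[t_{l+1},t_l]$, and these intervals cover the real line. Each component is continuous and strictly decreasing in $t$. The component at $x_l$ vanishes at $t_l$, so $I_\beta(x_l)=t_l$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 5, a deterministic conserving rule for $F_\beta$ exists, and $p[F_\beta](x)$ has the sign of $I_\beta(x)-\Theta$. The characterization in (i) follows from Lemma 1(i).

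Let $L(\beta)=\max_a\{J(a)-\beta B(a)\}$. Under any policy, the numbers of voice admissions and voice departures differ by at most $C$. Lemmas 1(iii) and 2 therefore give
$$J^M-\beta B^M\le L(\beta)\quad\text{for every policy } M. \tag{9}$$
This completes (i). Part (iii) follows because $I_\beta$ does not depend on the light-load rates, while $\Theta$ increases in each of them.

For (ii), we use the usual Lagrangian argument, as in [12]. The function $L$ is the maximum of finitely many affine functions. Hence $B^*(\beta)=-L'(\beta+)$ is a non-increasing, right-continuous step function. Feasibility and (9) imply that $B^*(\beta)\le B_{\max}$ for large $\beta$. Let $\beta^*$ be the least $\beta\ge0$ with this property.

The advantage of a fixed rule is affine in $\beta$. Each deterministic rule is therefore conserving on a closed, possibly empty, interval of multipliers, and these finitely many intervals cover $[0,\infty)$. Choose a deterministic rule $a^+$ that is conserving on $[\beta^*,\beta^*+\varepsilon]$ for some $\varepsilon>0$. Then $B(a^+)=B^*(\beta^*)\le B_{\max}$. If $\beta^*=0$, this rule solves (2).

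Otherwise, choose a deterministic rule $a^-$ that is conserving on $[\beta^*-\varepsilon,\beta^*]$ for some $\varepsilon>0$. Then $B(a^-)>B_{\max}$. The two rules differ only where $I_{\beta^*}=\Theta$.

Change $a^-$ into $a^+$ one state at a time. All intermediate rules are conserving at $\beta^*$. Two consecutive rules $a^0$ and $a^1$, differing at a single state $x$, satisfy $B(a^0)>B_{\max}\ge B(a^1)$. Choose $\eta\in(0,1]$ with
$$\eta B(a^1)+(1-\eta)B(a^0)=B_{\max},$$
and put $\nu=\eta\nu_{a^1}+(1-\eta)\nu_{a^0}$. We have $\nu(x)>0$, since otherwise $\nu_{a^1}$ would also be stationary for $a^0$.

Let $a$ agree with both rules away from $x$, and set
$$a(x)=\frac{\eta\nu_{a^1}(x)a^1(x)+(1-\eta)\nu_{a^0}(x)a^0(x)}{\nu(x)}. \tag{10}$$
Then $\nu Q_a=0$. Hence $B(a)=B_{\max}$ and $J(a)=L(\beta^*)+\beta^*B_{\max}$. By (9), $a$ solves (2). ∎

## Appendix D: Proof of Theorem 2

Fix $t\ge0$, and write $r=r_\beta$ and $\phi=\Phi_\beta-tZ$. Then
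$$D_1\phi=r-\kappa(i+n),\qquad D_2\phi=R_D-\kappa(i+n)+t1_{\{n=0\}}.$$
By hypothesis, $\kappa$ is non-decreasing and takes values in $[0,R_D]$.

Choose the unit of time so that $\lambda_v+\lambda_d+(C+1)\mu_v+(N+1)\mu_d=1$. This does not affect the index. Put
$$\sigma_x=1-\lambda_v-\lambda_d-i\mu_v-n\mu_d\ \ge\ \mu_v+\mu_d.$$
The uniformized Bellman operator is $TV=\phi+\lambda_vT_vV+\lambda_dT_dV+T_sV$, with the following components.

- $T_vV(x)$ equals $\max\{V(x),V(x+e_1)\}$ on $\mathcal D$, $V(e_1)$ at $0$, and $V(x)$ outside $\mathcal Y$.
- $T_dV(x)$ equals $V(x)$ if $x$ is full, and $V(x+e_2)$ otherwise.
- $T_sV(x)=i\mu_vV(x-e_1)+n\mu_dV(x-e_2)+\sigma_xV(x)$.

From any state and under any decisions, the uniformized chain is empty after $N$ steps with probability bounded away from zero. Thus $T^N$ is a contraction in the span seminorm. Starting from $V=0$, the differences $D_1V$ of the iterates converge to $p[\phi]$.

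Write $p=D_1V$ and $q=D_2V$. Direct calculation gives
$$\begin{aligned}D_1T_sV(x)&=i\mu_vp(x-e_1)+n\mu_dp(x-e_2)+(\sigma_x-\mu_v)p(x),\\ D_2T_sV(x)&=i\mu_vq(x-e_1)+n\mu_dq(x-e_2)+(\sigma_x-\mu_d)q(x).\end{aligned} \tag{11}$$

**Monotonicity in $n$.** We show that $T$ preserves the following four properties, each required wherever it is defined:
$$\text{(P1) } p\le r/\mu_v,\qquad\text{(P2) } q\ge0,\qquad\text{(P3) } z:=q-p\ge0,\qquad\text{(P4) } D_1D_2V\le0 .$$
They hold for $V=0$.

*(P1).* For $x\in\mathcal Y$, we have $T_vV(x)\ge V(x+e_1)$ and $T_vV(x+e_1)\le V(x+e_1)+r/\mu_v$. Also, $D_1T_dV(x)$ is either $p(x+e_2)$ or $-z(x)$, and both are at most $r/\mu_v$. With (11), this gives
$$D_1TV\le r+(1-\mu_v)r/\mu_v=r/\mu_v.$$

*(P2).* By (P2) and (P3), $T_vV(x+e_2)\ge V(x+e_2)\ge T_vV(x)$. The difference $D_2T_dV(x)$ is $q(x+e_2)$ or zero. The terms $D_2\phi$ and $D_2T_sV$ are non-negative.

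*(P3).* This property compares $x+e_2$ with $x+e_1$. Any voice decision at $x+e_1$ can be copied at $x+e_2$. Either both states are full or neither is. Hence $T_v$ and $T_d$ preserve (P3).

By (11), the contribution of $\phi+T_sV$ is at least
$$R_D-r+\sigma_xz(x)+\mu_vp(x)-\mu_dq(x).$$
If $\mu_v\ge\mu_d$, then $\mu_vp-\mu_dq\ge-\mu_vz$ by (P2). If $\mu_v<\mu_d$, then $\mu_vp-\mu_dq\ge-\mu_dz-r(\mu_d/\mu_v-1)$ by (P1). In both cases, (5) makes the contribution non-negative.

*(P4).* The reward satisfies (P4) because $\kappa$ is non-decreasing. Differencing (11) shows that $D_1D_2T_sV$ is a non-negative combination of values of $D_1D_2V$. The quantity $D_1D_2T_dV(x)$ equals $-q(x+e_2)$ if $x+e_1+e_2$ is full, and $D_1D_2V(x+e_2)$ otherwise.

It remains to prove
$$T_vV(x)+T_vV(x+e_1+e_2)\le T_vV(x+e_1)+T_vV(x+e_2).$$
Consider maximizing decisions on the left.

- If they coincide, use the same decision twice on the right and apply (P4).
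- If only $x$ admits, block at $x+e_1$ and admit at $x+e_2$. The two sums are equal.
- If only $x+e_1+e_2$ admits, admit at $x+e_1$ and block at $x+e_2$. Apply (P4) at $x$ and at $x+e_1$.

In the limit, (P4) shows that $p[\phi]$ is non-increasing in $n$.

**Monotonicity in $\beta$.** Let $\beta'>\beta$ both satisfy (5), and let $V'$ and $V$ be the corresponding iterates. We prove by induction that $\delta=V'-V$ satisfies
$$D_1\delta\ge0,\qquad D_2\delta\le0 .$$
The difference of the rewards is a positive multiple of $i$, so it satisfies both inequalities. The operator $T_s$ preserves them by (11). So does $T_d$, whose boundary differences are $\delta(x+e_1)-\delta(x+e_2)\ge0$ and zero.

Next,
$$D_1T_vV(x)=1_{\{x\ne0\}}\min\{p(x),0\}+1_{\{x+e_1\in\mathcal Y\}}\max\{p(x+e_1),0\}$$
is non-decreasing in $p$. This gives the first inequality for $T_v$. The second is
$$T_vV'(x+e_2)+T_vV(x)\le T_vV(x+e_2)+T_vV'(x).$$
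If the maximizing decisions on the left coincide, copy them and use $D_2\delta\le0$. Otherwise, block at $x+e_2$ and admit at $x$ on the right. There are two cases.

- If $V'$ admits at $x+e_2$ and $V$ blocks at $x$, use $D_2V'(x+e_1)\le D_2V(x+e_1)\le D_2V(x)$.
- If $V'$ blocks at $x+e_2$ and $V$ admits at $x$, use $\delta(x+e_2)\le\delta(x)\le\delta(x+e_1)$.

Thus, for every $t\ge0$, the advantage $p[\Phi_\beta-tZ]$ is non-increasing in $n$ and non-decreasing in $\beta$. It is positive at $x$ exactly when $I_\beta(x)>t$. This proves the assertions about $\max\{I_\beta,0\}$. Since $\Theta\ge0$, the assertions about $\tau_\beta$ follow from Theorem 1. ∎

## Appendix E: Proof of Proposition 1

Correctness of Algorithm 1 was proved in Appendix C. Order the states first by $n$ and then by $i$. The generator then has $O(m)$ rows and bandwidth $O(C)$.

Deleting the empty state from $-Q_a$ leaves a nonsingular M-matrix, which can be factored without pivoting in $O(mC^2)$ operations. Together with the equation at the empty state, this solves (3) and gives $\nu_a$. The $m$ iterations therefore cost $O(m^2C^2)$.

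For the CMDP, note that $w_l$ does not depend on $\beta$ and that $u_l$ is affine in $\beta$. Every branching decision of Algorithm 1, including the comparison with $\Theta$, thus compares affine functions of $\beta$.

At a given $\beta$, break ties between these functions by their slopes. The output is then conserving on $[\beta,\beta+\varepsilon]$ for some $\varepsilon>0$, and its blocking probability is $B^*(\beta)$. Call this computation a *test* at $\beta$.

If $B^*(0)\le B_{\max}$, we are done. Otherwise, maintain an interval with $\beta_1<\beta^*\le\beta_2$, starting from $\beta_1=0$ and $\beta_2=\infty$. Run Algorithm 1 with $\beta$ as a symbol.

In each iteration, sort the $O(m^2)$ crossing points of the current ratios and the constant $\Theta$. A binary search with $O(\log m)$ tests shrinks the interval until no crossing point lies in its interior. The iteration can then be carried out simultaneously for all $\beta\in(\beta_1,\beta_2)$.

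At the end, one rule $a^-$ is conserving throughout this interval. Hence $B^*$ is constant on $[\beta_1,\beta_2)$, and so $\beta^*=\beta_2$. One further test gives $a^+$. At most $m+1$ policy evaluations then give $a^0$, $a^1$ and (10). The $O(m\log m)$ tests dominate the cost. ∎

## Appendix F: Proof of Theorem 3

Take $\beta=0$, and define
$$f(i)=\frac{\sum_{n=0}^{N-i}\pi_nF(i,n)}{\sum_{n=0}^{N-i}\pi_n},\qquad0\le i\le C .$$

**Reduction to the signs of $f$.** We claim that, for every rule $a$,
$$\lim_{\mu_v\downarrow0}\ \lim_{\lambda_v\downarrow0}\ \mu_v\,p_a[F](i,n)=\frac{f(i+1)-f(0)}{i+1}. \tag{12}$$

The normalized solution of (3) is continuous at $\lambda_v=0$, since the empty state remains reachable from every state. At $\lambda_v=0$, the rule plays no role and $g=f(0)$. Equation (7) then expresses
$$\bigl((i+1)\mu_v-\mathcal L_i\bigr)p(i,\cdot)$$
as a fixed vector plus a fixed linear function of $\mu_vp(i-1,\cdot)$.

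As $\varepsilon\downarrow0$, the operator $\varepsilon(\varepsilon-\mathcal L_i)^{-1}$ tends to averaging under the stationary law of $\mathcal L_i$. By induction on $i$, the vector $\mu_vp(i,\cdot)$ therefore converges to a constant.

To identify the constant, average (3) over the states $(i+1,n)$ with weights proportional to $\pi_n$. The data terms cancel. The corresponding average of $(i+1)\mu_vp(i,\cdot)$ is thus $f(i+1)-f(0)$. This proves (12).

There are finitely many deterministic rules, and one of them is conserving. It is therefore enough to make $f(i+1)-f(0)$ positive for $i\in\mathcal J$ and negative for $i\notin\mathcal J$. We then choose $\mu_v$ sufficiently small, and after that $\lambda_v$ sufficiently small.

**An expansion of $f$.** Let $k_{th}=1$, $R_D=1$ and $c=N-i$. Let $Y_i=c-n$ be the number of free places under the law defining $f(i)$. Write $(c)_s=c(c-1)\cdots(c-s+1)$. Then $\Pr(Y_i=s)$ is proportional to $(c)_s\rho^{-s}$. For $1\le s\le c$ and $\rho\to\infty$, it follows that
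$$\Pr(Y_i\ge s)=(c)_s\rho^{-s}(1+O(1/\rho)).$$
For $1\le s\le W-1$, adding a data user when $s$ places are free increases $F$ by $\tilde R(W-s)$. All other increments of $F$ in $n$ lie between $1$ and $G(1)$. With $G(1)$ fixed, we obtain
$$f(i)=C+G(W)+(R_V-1)i-\sum_{s=1}^{W-1}\tilde R(W-s)\Pr(Y_i\ge s)+O(\rho^{-W}). \tag{13}$$

*Proof of (i).* Take $W=C+2$, $R_V=1$, $G(1)=2$ and $\tilde R(1)=0$. Put
$$\tilde R(W-s)=-\alpha_s\rho^{\,s-C-1},\qquad1\le s\le C,$$
with constants $\alpha_s$ to be chosen. For large $\rho$, Assumption 1 holds with $k_{th}=1$, and $G(k)=2+O(1/\rho)$ for $k\ge1$. By (13),
$$f(i)-f(0)=\rho^{-C-1}\Bigl[\sum_{s=1}^C\alpha_s\bigl((N-i)_s-(N)_s\bigr)+O(1/\rho)\Bigr].$$
The polynomials $(N-i)_s-(N)_s$, $1\le s\le C$, form a basis of the polynomials in $i$ of degree at most $C$ that vanish at $0$. We can thus choose the $\alpha_s$ so that the sum equals $+1$ when $i-1\in\mathcal J$, and $-1$ at the other points of $\{1,\dots,C\}$. For large $\rho$, the signs are as required.

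*Proof of (ii).* Here $N=5$ and $\tilde R=(4,-1,-1)$. Expanding the law of $Y_i$ gives
$$\Pr(Y_i\ge1)+\Pr(Y_i\ge2)=\frac c\rho+\frac{c(c-2)}{\rho^2}+O(\rho^{-3}).$$
Take $R_V=1+\rho^{-1}+\tfrac{13}2\rho^{-2}$. Substituting $c=5,4,3$ in (13), we find
$$f(1)-f(0)=-\tfrac12\rho^{-2}+O(\rho^{-3}),\qquad f(2)-f(0)=\rho^{-2}+O(\rho^{-3}).$$
For large $\rho$, these are the signs required for $\mathcal J=\{1\}$. ∎
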